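\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\inprod}[2]{\langle{#1},{#2}\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A short pathwise proof of the dimension formula\\
for collision times in one-dimensional log-gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dyson model, $N\geq 2$ Brownian particles on the line repel each other
through a logarithmic potential of strength $k>0$. Hufnagel and Andraus showed
that, from any initial configuration, the set of collision times almost surely
has Hausdorff dimension $\max(0,1/2-k)$. We deduce this theorem from the
classical formula for the zero set of a one-dimensional Bessel process by an
elementary differential inequality. The new step is in the upper bound, where we
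follow the distance between the two outermost particles of a colliding cluster.
The particles inside the cluster push these two apart, and the effect of the
others vanishes at the collision. Every positive collision time is therefore a
zero of one of countably many Bessel processes. The argument needs no transition
densities, no time change, and no information on multiple collisions.
\end{abstract}

\section{Introduction and main results}

The Dyson model \cite{Dyson} describes $N$ equal charges on the real line that
are driven by independent Brownian motions and repel each other logarithmically.
The strength $k>0$ of the repulsion plays the role of an inverse temperature. For
$k=1/2$, $1$ and $2$ the particles move like the eigenvalues of a matrix-valued
Brownian motion, but the model is well defined for every $k>0$ \cite{CL97}. In
Dunkl theory it is called the multivariate Bessel process of type $A_{N-1}$.
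Collisions at positive times occur almost surely if $k<1/2$, and almost surely do
not occur if $k\geq 1/2$ \cite{CL01,Demni}.

For two particles, the gap divided by $\sqrt2$ is a Bessel process,
\[
\ud Y_t=\ud\beta_t+k\,\frac{\ud t}{Y_t},
\]
with $\beta$ a standard Brownian motion. The zero set of $Y$ has long been known
to have Hausdorff dimension $\max(0,1/2-k)$. Hufnagel and Andraus \cite{HA21}
found that the answer is the same for any number of particles. To state their
theorem, write $(X_t)_{t\geq0}$ for the Dyson model and
$W=\{y\in\mathbb R^N:y_1<\dots<y_N\}$ for the Weyl chamber, so that $\partial W$
is the set of configurations with a collision.

\begin{theorem}[Hufnagel and Andraus]\label{th:main}
Let $N\geq2$, $k>0$ and $X_0=x\in\overline W$. Then the set
$X^{-1}(\partial W):=\{t\geq0:X_t\in\partial W\}$ satisfies
\[
\dim X^{-1}(\partial W)=\frac12\big(1-\min(1,2k)\big)=\max\Big(0,\frac12-k\Big)
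\]
almost surely.
\end{theorem}

We know of three earlier proofs; see also the survey \cite{Survey}. The original
one \cite{HA21} adapts the covering and capacity arguments of Liu and Xiao
\cite{LiuXiao}, and rests on estimates of the transition density near
$\partial W$. The other two reduce the problem to the one-dimensional formula, as
we do. In \cite{HA23}, following a suggestion of Ma{\l}ecki, the squared
Vandermonde determinant of $X$ is identified as a time-changed squared Bessel
process, and the dimension is transported through a bi-Lipschitz property of the
clock. This is the shortest of the three. However, the speed of the clock
vanishes at multiple collisions, that is, when two or more pairs of particles
coincide at once. The bi-Lipschitz property thus depends on the separate theorem
that such collisions do not occur at positive times \cite{CL07,Lepingle}, a point
left implicit in the December 2023 version of \cite{HA23}. Andraus, Hufnagel and
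Ma{\l}ecki \cite{AHM} treat a much larger class of systems. They first exclude
multiple collisions using symmetric polynomials, and then compare a time-changed
squared gap with squared Bessel processes near each simple collision.

The purpose of this paper is to give a proof in which multiple collisions need no
separate treatment. They cause trouble because a third particle close to a pair
of neighbors squeezes the pair together with an unbounded force. We avoid this by
taking the \emph{outermost} two particles of the colliding cluster, whatever its
size. The remaining singular forces then push the pair apart, and can be dropped
in a bound from below on its distance. This distance is a linear function of $X$,
so its noise is an explicit Brownian motion, which cancels when we subtract a
Bessel process with the same noise. What is left is an ordinary differential
inequality. Apart from the existence of the processes, the only probabilistic
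input is the one-dimensional formula, Lemma~\ref{lm:bessel} below. We use neither
It\^o's formula nor a time change, and nothing about the law of $X$.

The new ingredient is this use of the diameter of a cluster in the upper bound.
The idea of isolating a cluster from the other particles appears in \cite{CL07},
where its size is measured by a sum of squared distances, and local comparison
with Bessel processes is used in \cite{AHM}. Our lower bound is not new. The
domination of a gap by a Bessel process goes back to \cite{CL01,Demni}, and it
was applied to the dimension in \cite[Section~4]{HA23}. We include its short
proof, which uses the same inequality as the upper bound.

Section~\ref{sc:setting} fixes the notation and states the known facts that we
use. The upper bound is proved in Section~\ref{sc:upper} and the lower bound in
Section~\ref{sc:lower}. Section~\ref{sc:conclusions} contains remarks on
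individual gaps and on other root systems.

\section{Setting, definitions, and properties}\label{sc:setting}

\subsection{Multivariate Bessel processes}

Fix $N\geq2$, $k>0$ and $x\in\overline W$, and let $B$ be a standard Brownian
motion in $\mathbb R^N$. The Dyson model is the continuous, adapted,
$\overline W$-valued process $X$ such that, almost surely, for all $t\geq0$ and
all $i$,
\begin{equation}\label{eq:dyson}
X_{t,i}=x_i+B_{t,i}+k\sum_{j\neq i}\int_0^t\frac{\ud s}{X_{s,i}-X_{s,j}},
\end{equation}
each integral being absolutely convergent. It exists and is unique \cite{CL97}.
The convergence of the integrals implies that $X_s\in W$ for Lebesgue-almost
every $s$.

For $1\leq a<b\leq N$ put
\[
D^{ab}_t:=\frac{X_{t,b}-X_{t,a}}{\sqrt2}\geq0,\qquad
\beta^{ab}_t:=\frac{B_{t,b}-B_{t,a}}{\sqrt2},
\]
so that $\beta^{ab}$ is a standard Brownian motion. Subtracting two of the
equations \eqref{eq:dyson} and using
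\[
\frac1{y_b-y_l}-\frac1{y_a-y_l}=-\frac{y_b-y_a}{(y_l-y_a)(y_l-y_b)},
\]
we obtain
\begin{equation}\label{eq:distance}
\ud D^{ab}_t=\ud\beta^{ab}_t+K_{ab}(X_t)\,\frac{\ud t}{D^{ab}_t},
\qquad
K_{ab}(y):=k-\frac k2\sum_{l\neq a,b}\frac{(y_b-y_a)^2}{(y_l-y_a)(y_l-y_b)}
\quad(y\in W).
\end{equation}
This is the Bessel equation with a variable coupling $K_{ab}$. The $l$th
denominator is negative if $a<l<b$, and positive if $l<a$ or $l>b$. Thus
\emph{particles between $a$ and $b$ raise the coupling, and all others lower it}.

\subsection{Hausdorff dimension and the zeros of Bessel processes}

The Hausdorff dimension $\dim E$ of a set $E\subset\mathbb R$ is the infimum of
all $\alpha>0$ for which $E$ can be covered by countably many intervals $I_n$
with $\sum_n|I_n|^\alpha$ arbitrarily small. In particular $\dim\emptyset=0$.
The dimension is translation invariant, monotone under inclusion, and countably
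stable: $\dim\bigcup_nE_n=\sup_n\dim E_n$ \cite{Falconer}.

We also use the following classical facts on the one-dimensional Bessel process.

\begin{lemma}\label{lm:bessel}
Let $\kappa>0$ and $y\geq0$, and let $\beta$ be a standard Brownian motion. There
is a continuous adapted process $Y\geq0$, the Bessel process of dimension
$2\kappa+1$, such that almost surely
\[
Y_t=y+\beta_t+\kappa\int_0^t\frac{\ud s}{Y_s}\qquad\text{for all }t\geq0.
\]
Its zero set satisfies $\dim Y^{-1}(0)=\max(0,1/2-\kappa)$ almost surely.
\end{lemma}

For the construction of $Y$ see \cite[Chapter~XI, \S1]{RevuzYor}. It is also
shown there that $Y$ has no positive zeros if $\kappa\geq1/2$, and hits zero
almost surely if $\kappa<1/2$. In the latter case the zero set, measured from its
first point, is the closure of the range of a stable subordinator of index
$1/2-\kappa$ \cite{MO}, and its dimension equals that index \cite{BG}. Another
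derivation is given in \cite[Section~4]{LiuXiao}.

\section{Upper bound}\label{sc:upper}

\begin{theorem}\label{th:upper}
For every $k>0$ and $x\in\overline W$, almost surely
$\dim X^{-1}(\partial W)\leq\max(0,1/2-k)$.
\end{theorem}

The proof uses a standard deterministic comparison principle.

\begin{lemma}\label{lm:comparison}
Let $\kappa>0$, and let $f,g:[q,t]\to[0,\infty)$ be continuous and positive
almost everywhere. Suppose that $f(q)\leq g(q)$, that $f-g$ is absolutely
continuous, and that
\[
(f-g)'\leq\frac\kappa f-\frac\kappa g\qquad\text{almost everywhere}.
\]
Then $f(t)\leq g(t)$.
\end{lemma}

\begin{proof}
Let $u$ be the last point of $[q,t]$ at which $f\leq g$. On $(u,t]$ we have
$f>g$, hence $(f-g)'\leq0$ almost everywhere. Therefore
$f(t)-g(t)\leq f(u)-g(u)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $\kappa\in(0,k)$. For each pair $a<b$ and each rational $q>0$, use
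Lemma~\ref{lm:bessel} to start a Bessel process from zero at time $q$, with the
same noise as $D^{ab}$:
\[
Y^{abq}_t=\beta^{ab}_t-\beta^{ab}_q+\kappa\int_q^t\frac{\ud s}{Y^{abq}_s},
\qquad t\geq q.
\]
There are countably many such processes. Outside a single null set, all of these
equations and \eqref{eq:dyson} hold, and each zero set $(Y^{abq})^{-1}(0)$ has
dimension $\max(0,1/2-\kappa)$. Fix a sample point outside this null set. We
claim that
\begin{equation}\label{eq:cover}
X^{-1}(\partial W)\subset\{0\}\cup\bigcup_{a,b,q}(Y^{abq})^{-1}(0).
\end{equation}

Let $t>0$ be a collision time. Choose a point occupied by at least two particles
at time $t$, and let $a<b$ be the smallest and the largest index of the particles
at that point. Then $D^{ab}_t=0$, and the function
\[
h(s):=\frac k2\sum_{l<a\text{ or }l>b}
\frac{(X_{s,b}-X_{s,a})^2}{(X_{s,l}-X_{s,a})(X_{s,l}-X_{s,b})}
\]
has no vanishing denominator at $s=t$. Hence $h$ is continuous near $t$ with
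$h(t)=0$, and there is a rational $q\in(0,t)$ such that $h\leq k-\kappa$ on
$[q,t]$. The particles between $a$ and $b$ only raise the coupling, so
\[
K_{ab}(X_s)\geq k-h(s)\geq\kappa\qquad\text{for almost every }s\in[q,t].
\]
Write $Y=Y^{abq}$ and $D=D^{ab}$. By \eqref{eq:distance}, the Brownian terms
cancel in $Y-D$. This difference is therefore absolutely continuous on $[q,t]$,
and
\[
(Y-D)'=\frac\kappa Y-\frac{K_{ab}(X)}D\leq\frac\kappa Y-\frac\kappa D
\qquad\text{almost everywhere}.
\]
Since $Y_q=0\leq D_q$, Lemma~\ref{lm:comparison} gives $0\leq Y_t\leq D_t=0$.
This proves \eqref{eq:cover}.

By countable stability, $\dim X^{-1}(\partial W)\leq\max(0,1/2-\kappa)$ almost
surely. It remains to let $\kappa\uparrow k$ along a sequence.
\end{proof}

\section{Lower bound}\label{sc:lower}

\begin{theorem}\label{th:lower}
For every $k>0$ and $x\in\overline W$, almost surely
$\dim X^{-1}(\partial W)\geq\max(0,1/2-k)$.
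\end{theorem}

\begin{proof}
Fix $1\leq a<N$, and put $b=a+1$ and $D=D^{ab}$. No particle lies between $a$ and
$b$, so $K_{ab}\leq k$ on $W$. Let $Y$ be the Bessel process of
Lemma~\ref{lm:bessel} with $\kappa=k$, $y=D_0$ and $\beta=\beta^{ab}$. Almost
surely, $D-Y$ is absolutely continuous on every interval $[0,t]$, and
\[
(D-Y)'=\frac{K_{ab}(X)}D-\frac kY\leq\frac kD-\frac kY
\qquad\text{almost everywhere}.
\]
Lemma~\ref{lm:comparison} gives $0\leq D_t\leq Y_t$ for all $t$. Hence
$Y^{-1}(0)\subset D^{-1}(0)\subset X^{-1}(\partial W)$, and the claim follows
from Lemma~\ref{lm:bessel}.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together prove
Theorem~\ref{th:main}.

\section{Concluding remarks}\label{sc:conclusions}

The pair of neighbors in Section~\ref{sc:lower} was arbitrary. The collision
times of each such pair therefore also have dimension $\max(0,1/2-k)$ almost
surely, as was observed in \cite{HA21}.

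The proof uses only two properties of the coupling: it is at most $k$ for a pair
of neighbors, and asymptotically at least $k$ for the outermost pair of a
cluster. Both have analogues for any reduced root system $R$ with a positive,
reflection-invariant multiplicity function $k$. Normalize the roots to unit
length, let $W$ be the open chamber of a positive subsystem $R_+$, and let $X$ be
a $\overline W$-valued solution of
\[
\ud X_t=\ud B_t+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha}{\inprod{\alpha}{X_t}}\,\ud t
\]
with each drift term locally integrable. For $\theta\in R_+$, the process
$\inprod{\theta}{X}$ satisfies an equation of the form \eqref{eq:distance}, with
noise $\inprod{\theta}{B}$ and coupling
\[
K_\theta(y)=k(\theta)+\sum_{\alpha\in R_+\setminus\{\theta\}}
k(\alpha)\inprod{\theta}{\alpha}\frac{\inprod{\theta}{y}}{\inprod{\alpha}{y}}.
\]
Write $\sigma_\alpha$ for the reflection along $\alpha$.

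For the upper bound, fix $v\in W$. Given $z\in\partial W$, let $\theta$ maximize
$\inprod{\theta}{v}$ among the roots orthogonal to $z$; then $\theta\in R_+$. If
$\alpha\in R_+$ is orthogonal to $z$, then so is the root
$\sigma_\alpha\theta=\theta-2\inprod{\theta}{\alpha}\alpha$, and maximality forces
$\inprod{\theta}{\alpha}\geq0$. These roots thus contribute nonnegative terms to
$K_\theta$, and the terms of all other roots tend to zero as $y\to z$ in $W$.
Hence $\liminf_{y\to z}K_\theta(y)\geq\min_Rk$, and Section~\ref{sc:upper}
applies with any $\kappa\in(0,\min_Rk)$.

For the lower bound, as in \cite{Demni,HA23}, take a simple root $\theta$ with
$k(\theta)=\min_Rk$. It exists because every root is conjugate to a simple one,
and $\sigma_\theta$ permutes $R_+\setminus\{\theta\}$
\cite[Sections~1.4 and~1.5]{Humphreys}. Averaging the terms of $\alpha$ and
$\sigma_\theta\alpha$ gives
\[
K_\theta(y)=k(\theta)-\sum_{\alpha\in R_+\setminus\{\theta\}}
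\frac{k(\alpha)\inprod{\theta}{\alpha}^2\inprod{\theta}{y}^2}
{\inprod{\alpha}{y}\inprod{\sigma_\theta\alpha}{y}}\leq k(\theta),
\]
so Section~\ref{sc:lower} applies as well. We recover the almost sure formula
$\dim X^{-1}(\partial W)=\max(0,1/2-\min_Rk)$, which was conjectured in
\cite{HA21} and is the main result of \cite{HA23}.

Finally, our argument is limited to finitely many particles, and the cancellation
of the noise requires a constant diffusion coefficient. Dimension bounds for
variable coefficients can be found in \cite{AHM}.

\end{document}
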